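# When Augmented Error Bounds Clean Error: The Role of Retraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models are trained on augmented data and used on clean data. We ask which augmentations guarantee, for every data distribution, that the trained model does at least as well on clean data as on augmented data. The answer is the Markov process with retraction that Dao et al. introduced as a model of augmentation. First, we show that this process gives the guarantee for arbitrary transformations and losses, with no invariance assumption and no term for distribution shift. Next, we prove the converse: an augmentation that gives the guarantee for binary Bayes classifiers is such a process or a uniform limit of them. We then determine how badly the guarantee fails for Gaussian jitter. In dimension $d$, the worst ratio of clean to augmented error is $(4/3)^{d/2}$, up to a factor that is asymptotically between $0.968$ and $1$. The proof also gives the sharp order of the constant in the covering lemma for the Gaussian kernel. Finally, we show that drawing the jitter variance from an exponential distribution restores the guarantee, even at local minima of smooth neural networks.

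## 1 Introduction

Data augmentation replaces a distribution $\rho$ of labeled examples by a distribution $\pi$ of transformed examples. Training minimizes the risk $R_\pi$, although the quantity of interest is $R_\rho$. A common intuition is that the substitution errs on the side of caution: transformed examples are harder, so a model that handles them will handle the originals. For the trained predictor $\hat h$, this intuition reads

$$R_\rho(\hat h)\le R_\pi(\hat h). \tag{1}$$

The two distributions can be nearly singular, however, so training may put almost no weight on the inputs at which the model will be tested.

In this paper, we determine the augmentations for which (1) always holds. Our starting point is the model of Dao, Gu, Ratner, Smith, De Sa, and Ré [1]. It applies random transformations one after another and occasionally *retracts* to a clean example. Retraction is a modeling choice in [1], made to keep the chain near the data, and it leads to a kernel classifier. We find that (1) forces this choice.

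In Section 3, we prove (1) for every retraction process. The result covers the classifier of [1], and it covers kernel machines and neural networks that are closed under the transformations. We then show that these processes and their limits are the only augmentations with this property. The converse is stable, with a constant that does not depend on the size of the state space.

In Section 4, we study a single Gaussian jitter, the most familiar augmentation outside this class. Its Bayes classifier can have exponentially small augmented error while misclassifying almost every clean example. We find the worst ratio of the two errors to within about 3% in high dimension. This is the main technical result.

In Section 5, we apply the characterization to modify jitter and dropout so that (1) holds.

## 2 Related Work

Dao et al. [1] compute the stationary distribution of their chain and show that, for reversible transformations, its Bayes rule is a kernel classifier. They do not bound the risk of this classifier. He et al. [2] discuss the gap between clean and augmented data as a practical problem.

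General guarantees either assume invariance or pay for its failure. The bounds of Chen, Dobriban, and Lee [3] under approximate invariance contain a Wasserstein distance. The recent bounds of Bouyahia, LeBlanc, and Marchand [4] on clean risk minus augmented training loss contain a divergence between the two distributions. Those of Zheng and Teng [5] contain a mean displacement or a KL divergence. These results allow arbitrary learning algorithms, but their shift terms do not vanish as the sample grows. We show that the shift term can be removed for minimizers of the augmented risk, and we identify exactly the augmentations that permit this.

The closest result in spirit is the "altitude training" theorem of Wager, Fithian, Wang, and Liang [6]. It bounds the clean error of a linear classifier by a power of its dropout error, under a Poisson topic model. Our statements place no assumption on the data. For noise augmentation, Mohapatra et al. [7] and Pal and Sulam [8] analyze lost accuracy through the geometry of the decision regions. We know of no earlier sharp, distribution-free comparison of clean and jittered error.

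Several of our tools are classical. The direct part of Section 3 uses Blackwell's observation that randomizing an input cannot lower the Bayes risk [9]. The converse connects (1) to the theory of firmly nonexpansive maps and resolvents of accretive operators [10, 11]. Its stable form uses the minimax argument behind Le Cam's randomization criterion [12]. Section 4 uses Selberg's generalization of Bessel's inequality [13]. Apart from textbook facts, we prove everything that we use.

## 3 Retraction as a Guarantee

Let $\mathcal X$ be a standard Borel space and $\mathcal Y$ a finite set of labels. An *augmentation* is a Markov kernel $T$ on $\mathcal X$. It sends a distribution $\rho$ on $\mathcal X\times\mathcal Y$ to the distribution $\rho T$ obtained by transforming the input and copying the label. The distribution $\rho$ may be a population or an empirical distribution. For a measurable loss $\ell\ge0$, write $R_\mu(h)=\mathbf E_\mu[\ell(h(x),y)]$. A *Bayes predictor* for $\mu$ minimizes $R_\mu$ over all measurable $h$. When we speak of classifiers and errors, the loss is the 0–1 loss.

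**The retraction process.** We first recall the model of [1], without its assumptions of finiteness and reversibility.

**Definition 1.** For a Markov kernel $P$ on $\mathcal X$ and a rate $\beta\ge0$, the *retraction process* is the augmentation

$$T_{\beta,P}=\big((\beta+1)I-\beta P\big)^{-1}=\frac1{\beta+1}\sum_{j\ge0}\Big(\frac{\beta}{\beta+1}\Big)^jP^j .$$

In the notation of [1], $\beta P=\sum_j\beta_jA_j$, and $\pi=\rho T_{\beta,P}$ is the stationary distribution of their Lemma 1. It satisfies

$$(\beta+1)\,\pi=\rho+\beta\,\pi P. \tag{2}$$

Thus every predictor obeys $R_\rho\le(\beta+1)R_\pi$, a bound that becomes useless under strong augmentation. Training removes the factor $\beta+1$, provided that the model class can imitate one step of the chain.

**Definition 2.** A class $\mathcal H$ with a penalty $J:\mathcal H\to[0,\infty)$ *absorbs* $P$ if $P$ can be implemented by a random map $t:\mathcal X\to\mathcal X$, drawn independently of the example, such that $h\circ t\in\mathcal H$ and $J(h\circ t)\le J(h)$ for all $h\in\mathcal H$.

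There are three main examples.

- The class of all measurable predictors, with $J=0$, absorbs every $P$. Indeed, every Markov kernel on $\mathcal X$ can be implemented by a random map.
- The RKHS of an RBF kernel, with a norm penalty, absorbs random Euclidean isometries. These include image flips, cyclic shifts, and additive noise.
- Networks with a fully connected first layer absorb random affine maps. Weight decay is allowed if the biases are unpenalized and the linear parts of the maps have operator norm at most one.

**Theorem 1.** *Let $\pi=\rho T_{\beta,P}$, and let $(\mathcal H,J)$ absorb $P$. If $\hat h\in\mathcal H$ minimizes $R_\pi+J$ to within $\varepsilon\ge0$, then*

$$R_\rho(\hat h)\le R_\pi(\hat h)+\beta\varepsilon .$$

*Proof.* We may assume $R_\pi(\hat h)<\infty$. Each $\hat h\circ t$ is a competitor whose penalty is no larger, so $R_\pi(\hat h\circ t)\ge R_\pi(\hat h)-\varepsilon$. Averaging over $t$ gives $R_{\pi P}(\hat h)\ge R_\pi(\hat h)-\varepsilon$. By (2),

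$$R_\rho(\hat h)=(\beta+1)R_\pi(\hat h)-\beta R_{\pi P}(\hat h)\le R_\pi(\hat h)+\beta\varepsilon.\qquad\square$$

The theorem applies in particular to the kernel classifier of [1], which is a Bayes classifier for $\pi$. It also gives a generalization bound with no shift term.

**Corollary 1.** *Let $T=T_{\beta,P}$, let the loss be bounded, and let $\mathcal H$ absorb $P$ with $J=0$. Let $\hat\rho$ be the empirical distribution of an i.i.d. sample from $\rho$, and let $\hat h$ minimize $R_{\hat\rho T}$ over $\mathcal H$. Then*

$$\mathbf E\,R_\rho(\hat h)\le\inf_{h\in\mathcal H}R_{\rho T}(h)+\mathbf E\sup_{h\in\mathcal H}\big(R_\rho(h)-R_{\hat\rho}(h)\big).$$

The last term is the ordinary uniform deviation on clean data. It involves neither $\beta$ nor $P$.

**The guarantee characterizes the process.** For the converse, we ask for (1) in a weak form: two labels, Bayes classifiers only, and favorable tie-breaking.

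**Definition 3.** An augmentation $T$ is *safe* if, for every distribution $\rho$ on $\mathcal X\times\{\pm1\}$, some Bayes classifier $h$ for $\rho T$ satisfies $R_\rho(h)\le R_{\rho T}(h)$.

For a finite signed measure $f$, let $\|f\|=|f|(\mathcal X)$. For a signed kernel $M$, let $\|M\|=\sup_x\|M(x,\cdot)\|$.

**Theorem 2.** *For an augmentation $T$, the following are equivalent.*

*(a) $T$ is safe.*

*(b) For every $s\in(0,1]$, the mixture $sI+(1-s)T$ is a retraction process.*

*(c) $T$ is a limit of retraction processes in the norm $\|\cdot\|$.*

*If $\mathcal X$ is finite, then (1) holds for every binary $\rho$ and every Bayes classifier for $\rho T$ if and only if $T$ itself is a retraction process.*

The limits in (c) include averaging over a compact group. In that case $T^2=T$, so $T_{\beta,T}=(I+\beta T)/(\beta+1)\to T$.

The converse also has a quantitative form. For finite $\mathcal X$, let $\Delta(T)$ be the supremum of $R_\rho(h)-R_{\rho T}(h)$. The supremum runs over all finite sets of labels and predictions, all losses with values in $[0,1]$, all $\rho$, and all Bayes predictors $h$ for $\rho T$.

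**Proposition 1 (Stability).** *For finite $\mathcal X$,*

$$\Delta(T)=\tfrac12\min_{\beta,P}\big\|I-T\big((\beta+1)I-\beta P\big)\big\| .$$

*Moreover, there is a retraction process each of whose rows is within total variation distance $\Delta(T)$ of the corresponding row of $T$.*

Practical policies usually compose a bounded number of transformations. If $j$ steps are taken with probability $p_j$, then $R_\rho\le R_\pi/p_0$ for every predictor. For such policies, training gives no worst-case improvement on this trivial bound.

**Proposition 2 (Other composition lengths).** *Let $T=\sum_ip_iP^i$, where $P$ is the shift $x\mapsto x+1$ on $\mathbb Z$. Suppose that for every binary $\rho$, some Bayes classifier for $\rho T$ satisfies $R_\rho\le C\,R_{\rho T}$, where $C<\infty$. Then*

$$C\,p_0\ \ge\ \frac{p_j}{\sum_{i\ge j}p_i}\qquad\text{for every } j\ge1\text{ with }p_j>0 .$$

*In particular, $Cp_0\ge1$ if $p_0<1$ and $p$ is finitely supported or Poisson.*

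The remaining proofs for this section are in Appendix A.

**Takeaways.** The process of [1] can be derived from one requirement: the augmented error of the optimal classifier should never understate its clean error. This requirement does not say that augmentation helps. A poor transformation can still raise both errors, but under retraction the damage is visible in the objective being minimized.

## 4 Effects of Gaussian Jitter: A Sharp Exponential Gap

Now let $T$ add $N(0,\sigma^2I)$ noise in $\mathbb R^d$. By scaling, we take $\sigma=1$. Write

$$k(x)=e^{-|x|^2/2},\qquad \gamma_x=N(x,I),\qquad \Gamma_d=(4/3)^{d/2},$$

and let $\rho_y$ be the measure $\rho(\cdot\times\{y\})$. The Bayes rule for $\pi=\rho T$ is the Gaussian kernel classifier

$$h(x)\in\operatorname*{arg\,max}_{y}\ (k*\rho_y)(x). \tag{3}$$

Let $C_d$ be the least constant such that $R_\rho(h)\le C_dR_\pi(h)$ for every finite label set, every $\rho$, and every measurable $h$ satisfying (3).

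**Theorem 3.** *The constant $C_d$ is finite for every $d$, and as $d\to\infty$,*

$$\Big(\frac{\sqrt{15}}4-o(1)\Big)\Big(\frac43\Big)^{d/2}\ \le\ C_d\ \le\ \big(1+o(1)\big)\Big(\frac43\Big)^{d/2}.$$

*The lower bound holds with two classes that have densities and disjoint supports. In that example, every Bayes classifier for $\pi$ has augmented error $O(\Gamma_d^{-1})$ and clean error $1-O(\Gamma_d^{-1})$.*

We describe the two halves of the argument here. The full proof is in Appendix B.

### 4.1 The Lower Bound

Place one class on a sphere of radius $\sqrt{2d/3}$ and a very small second class at its center. A point of the sphere is closer to the center than to almost all of its own class. A central mass of order $\Gamma_d^{-1}$ therefore wins the vote (3) on the entire sphere. Jitter carries nearly all of the first class to a larger sphere, where it is classified correctly. The augmented error thus gives no sign of the failure.

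### 4.2 The Upper Bound

For a finite positive measure $\mu$, define

$$m_z(\mu)=\int\frac{k(x-z)}{(k*\mu)(x)}\,\mu(dx),\qquad m_z(0)=0 .$$

This quantity bounds how much of $\mu$ a unit mass at $z$ can outvote. A uniform bound on it is not enough for Theorem 3. The mass at $z$ may itself be classified correctly after jitter, and then it contributes almost nothing to $R_\pi$. We need a bound proportional to the probability that jitter moves $z$ into the decision region of the class that it outvotes. Set

$$\eta=\tfrac14e^{-d/600},\qquad \delta=\eta^6e^{-0.131d},\qquad D_d=\big((1-\eta)^{-2}+256e^{-0.03d}\big)\Gamma_d .$$

Since $\frac12\log\frac43=0.1438\ldots$, we have $\delta^{-1}=4^6e^{0.141d}=o(\Gamma_d)$ and $D_d=(1+o(1))\Gamma_d$.

**Lemma 1 (Localized covering lemma).** *Let $\mu$ be a finite positive measure on $\mathbb R^d$, and let $z\in\mathbb R^d$.*

*(a) We have $m_z(\mu)\le\Gamma_d$.*

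*(b) If a Borel set $G$ satisfies $\gamma_x(G)\ge1-\delta$ for $\mu$-almost every $x$, then $m_z(\mu)\le D_d\,\gamma_z(G)$.*

Part (b) yields the explicit bound $C_d\le D_d+\delta^{-1}$ in every dimension.

### 4.3 Connections to Prior Work

**Kernel rules.** The finiteness of $\sup_{\mu,z}m_z(\mu)$ is the covering lemma behind the universal consistency of kernel regression [14]. The usual proof gives a constant in terms of covering numbers. Lemma 1(a) gives the constant $(4/3)^{d/2}$ for the Gaussian kernel. The sphere of Section 4.1 attains it up to a factor $\sqrt{15}/4-o(1)$.

**The jitter kernel.** Appendix B.2 of [1] takes $P$ to be Gaussian jitter and approximates the resulting kernel by a single Gaussian. Theorems 1 and 3 show that this approximation does not preserve (1). The worst ratio of clean to augmented error is $1$ for the full process and exponential in $d$ for the single Gaussian.

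## 5 Practical Connections: Making Common Augmentations Safe

Definition 1 can be rewritten as

$$T_{\beta,P}=\int_0^\infty e^{-t}\,e^{t\beta(P-I)}\,dt. \tag{4}$$

In words, a retraction process runs a continuous-time chain for an exponentially distributed time. This suggests randomizing the strength of an augmentation once per example.

### 5.1 Jitter with a Random Variance

Replace the noise $\sigma Z$, where $Z\sim N(0,I)$, by $\sigma\sqrt E\,Z$, where $E$ is an independent exponential variable of mean one. This is the symmetric multivariate Laplace law [15], and it has the same covariance as before.

**Proposition 3.** *The augmentation $T$ that adds $\sigma\sqrt E\,Z$ is safe. Moreover, suppose that $R_\rho(h)<\infty$ and that each map $x\mapsto\ell(h(x),y)$ is $C^2$ with bounded first and second derivatives. Then $g(v)=R_{\rho T}(h(\cdot+v))$ satisfies*

$$R_\rho(h)=R_{\rho T}(h)-\frac{\sigma^2}2\operatorname{tr}\nabla^2g(0). \tag{5}$$

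The proof is in Appendix C. For a network with a fully connected first layer, shifting the input by $v$ is the same as changing the first-layer biases. If these biases are unpenalized, then $\nabla^2g(0)\succeq0$ at every local minimum of the training objective. Under the stated smoothness, (1) therefore holds at every local minimum.

Identity (5) resembles the second-order expansions of Bishop [16] and of [1, Section 4]. Those are approximations for small perturbations. Here the Hessian is that of the augmented objective, and the identity is exact for every $\sigma$.

### 5.2 Dropout with a Random Rate

Let $P$ set one uniformly chosen coordinate of $x\in\mathbb R^d$ to zero. Given $t$ in (4), the number of steps is Poisson with mean $t\beta$. The coordinates therefore survive independently with probability $e^{-t\beta/d}$. Hence input dropout without rescaling is exactly a retraction process when its keep probability is $U^{\beta/d}$, with $U$ uniform on $[0,1]$. The case $\beta=d$ is a uniformly random masking ratio. Theorem 1 then applies to linear models and to fully connected networks, with or without weight decay.

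## 6 Conclusion

We have characterized the augmentations whose optimal augmented error always bounds the clean error. They are the retraction processes of Dao et al. and their limits. A single Gaussian jitter violates the bound by a worst-case factor of order $(4/3)^{d/2}$, and randomizing its variance removes this factor. These are worst-case statements, and they do not predict which augmentation is most accurate on a given dataset. They also do not cover augmentations that read or alter labels, such as mixup. The limiting behavior of $C_d/\Gamma_d$ within $[\sqrt{15}/4,\,1]$ remains open.

## Appendix A: Proofs for Section 3

**Proof of Corollary 1.** Theorem 1, applied to $\hat\rho$, gives $R_{\hat\rho}(\hat h)\le R_{\hat\rho T}(\hat h)\le R_{\hat\rho T}(h)$ for each fixed $h\in\mathcal H$. The right side has expectation $R_{\rho T}(h)$. Finally, $R_\rho(\hat h)-R_{\hat\rho}(\hat h)$ is at most the supremum in the statement. $\square$

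### A.1 The Characterization

Write $T_s=sI+(1-s)T$ for $s\ge0$, and $\langle f,h\rangle=\int h\,df$. We first express safety as a norm inequality.

**Lemma 2.** *$T$ is safe if and only if $\|fT_s\|\ge\|fT\|$ for every finite signed measure $f$ and every $s\in[0,1]$.*

*Proof.* For a binary distribution $\rho$, put $f=\rho_{+1}-\rho_{-1}$. By the Jordan decomposition, every nonzero finite signed measure is a positive multiple of such an $f$. For $h:\mathcal X\to\{\pm1\}$,

$$R_\rho(h)=\tfrac12(1-\langle f,h\rangle),\qquad R_{\rho T}(h)=\tfrac12(1-\langle fT,h\rangle).$$

So $T$ is safe exactly when every $f$ admits an $h$ with

$$\langle f,h\rangle\ge\langle fT,h\rangle=\|fT\|. \tag{6}$$

If (6) holds, then $\|fT_s\|\ge\langle fT_s,h\rangle\ge\|fT\|$.

Conversely, let $u$ and $v$ be the densities of $fT$ and $f$ with respect to $\lambda=|f|+|fT|$. Set $h=\operatorname{sign}u$ where $u\ne0$ and $h=\operatorname{sign}v$ elsewhere, with $\operatorname{sign}0=1$. Then $\langle fT,h\rangle=\|fT\|$. By dominated convergence, the right derivative at $s=0$ of $\|fT_s\|=\int|u+s(v-u)|\,d\lambda$ is $\int h\,(v-u)\,d\lambda$. This derivative is nonnegative by assumption, which gives (6). $\square$

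**Proof of Theorem 2.** Statement (b) implies (c) because $\|T_s-T\|\le2s$. Retraction processes are safe by Theorem 1, and the inequality of Lemma 2 passes to norm limits. Hence (c) implies (a).

Assume (a). For each $f$, the function $s\mapsto\|fT_s\|$ is convex. By Lemma 2, it is therefore nondecreasing on $[0,\infty)$. We work in the Banach algebra of bounded signed kernels.

*Step 1: $T_s$ is invertible for $0<s\le1$.* Since $sf=fT_s-(1-s)fT$, we have $s\|f\|\le2\|fT_s\|$. Thus $\|T_s^{-1}\|\le2/s$ whenever the inverse exists. Also $\|T_s-T_{s'}\|\le2|s-s'|$. By a Neumann series, invertibility of $T_s$ implies invertibility of $T_{s'}$ whenever $|s-s'|<s/4$. Starting from $T_1=I$ and iterating covers all of $(0,1]$.

*Step 2: the inverse has the required form.* Fix $s\in[0,1]$ such that $T_s$ is invertible, and put $L=T_s^{-1}-I$. Then $L\mathbf 1=0$. Given a signed measure $w$ and $t\ge0$, let $f=wT_s^{-1}$. We have

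$$w(I+tL)=(1-t)fT_s+tf=fT_{s+t(1-s)},$$

so monotonicity gives $\|w(I+tL)\|\ge\|fT_s\|=\|w\|$.

Apply this to the row $w=(I-tL)(x,\cdot)$. It follows that

$$\|w\|\le\|(I-t^2L^2)(x,\cdot)\|\le1+t^2\|L\|^2 .$$

Since $w$ has total mass one, its negative part has mass at most $t^2\|L\|^2/2$. For a measurable set $B$ with $x\notin B$, this gives $tL(x,B)=-w(B)\le t^2\|L\|^2/2$. Dividing by $t$ and letting $t\downarrow0$ shows that $L(x,B)\le0$.

Take $\beta=\|L\|+1$ and $P=I-L/\beta$. Then $P$ is nonnegative and $P\mathbf 1=\mathbf 1$, so $P$ is a Markov kernel. Moreover $T_s^{-1}=(\beta+1)I-\beta P$. Together with Step 1, this proves (b).

Finally, let $\mathcal X$ be finite, and suppose that (1) holds for every Bayes classifier. If $fT=0$, then every $h$ is a Bayes classifier. Hence $\langle f,h\rangle\ge0$ for every $h$, which forces $f=0$. So $T$ is invertible, and Step 2 applies with $s=0$. The opposite implication is Theorem 1. $\square$

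### A.2 Stability and Other Composition Lengths

**Proof of Proposition 1.** To each triple $(\rho,\ell,h)$, associate the matrix

$$W(x,x')=\sum_y\rho(x,y)\,\ell(h(x'),y).$$

For every stochastic matrix $M$, we have $R_{\rho M}(h)=\langle M,W\rangle$, the entrywise inner product. The matrix $W$ belongs to the compact convex set

$$\mathcal W=\Big\{W\ge0:\ \sum_x\max_{x'}W(x,x')\le1\Big\}.$$

Let $\mathcal L$ be the set of matrices $\beta(I-P)$. This is the polyhedral cone of matrices with zero row sums and nonpositive off-diagonal entries. If $h$ is a Bayes predictor for $\rho T$, then $R_{\rho TP}(h)\ge R_{\rho T}(h)$ for every $P$. Equivalently,

$$\langle TL,W\rangle\le0\quad\text{for all }L\in\mathcal L. \tag{7}$$

Conversely, let $W\in\mathcal W$ satisfy (7). Choose a probability vector $q$ with $q(x)\ge\max_{x'}W(x,x')$. Take both labels and predictions in $\mathcal X$, and set $\rho(x,x)=q(x)$ and $\ell(x',x)=W(x,x')/q(x)$, with $0/0=0$. The identity predictor produces the matrix $W$. Any other predictor corresponds to a deterministic $P$ and has augmented risk $\langle TP,W\rangle$. By (7), the identity is a Bayes predictor.

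The infimum of $-\langle TL,W\rangle$ over $\mathcal L$ is $0$ if (7) holds and $-\infty$ otherwise. The minimax theorem now gives

$$\Delta(T)=\max_{W\in\mathcal W}\inf_{L\in\mathcal L}\langle I-T-TL,W\rangle=\inf_{L\in\mathcal L}\max_{W\in\mathcal W}\langle I-T(I+L),W\rangle .$$

For a matrix $M$ with zero row sums,

$$\max_{W\in\mathcal W}\langle M,W\rangle=\max_x\sum_{x'}M(x,x')^+=\tfrac12\|M\|.$$

The remaining infimum is a feasible linear program bounded below, so it is attained. This proves the formula.

For an optimal $L=\beta(I-P)$, we have $T_{\beta,P}-T=(I-T(I+L))\,T_{\beta,P}$. Since $\|T_{\beta,P}\|=1$, it follows that $\frac12\|T_{\beta,P}-T\|\le\Delta(T)$. $\square$

**Proof of Proposition 2.** Fix $M>p_0/p_j$. Up to normalization, put mass $1$ with label $+1$ at $0$, and mass $M$ with label $-1$ at $-j$. After augmentation, the two masses at $0$ are $p_0$ and $Mp_j>p_0$. Every Bayes classifier thus predicts $-1$ at $0$, and its unnormalized clean error is at least $1$.

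The classifier that predicts $+1$ exactly on $\{x\ge0\}$ has unnormalized augmented error $M\sum_{i\ge j}p_i$, and a Bayes classifier does no worse. Hence $1\le CM\sum_{i\ge j}p_i$. Let $M\downarrow p_0/p_j$ to obtain the inequality.

For finitely supported $p$, take $j$ to be the largest point of the support. For Poisson $p$, let $j\to\infty$. $\square$

## Appendix B: Proofs for Section 4

### B.1 Two Auxiliary Inequalities

For $\phi\in L^2(\mathbb R^d)$, define

$$\Phi(x)=\langle\phi,\psi_x\rangle_{L^2},\qquad \psi_x(u)=(2/\pi)^{d/4}e^{-|u-x|^2}.$$

A Gaussian integral gives $\langle\psi_x,\psi_{x'}\rangle=k(x-x')$. The next lemma is Selberg's inequality for this feature map.

**Lemma 3.** *If $e^{|x|^2/4}\Phi(x)\ge a>0$ for $\mu$-almost every $x$, then $m_0(\mu)\le\|\phi\|_2^2/a^2$.*

*Proof.* Assume $\mu\ne0$, so that $k*\mu$ is continuous and positive. For $r>0$, the function $c(x)=\mathbf 1\{|x|\le r\}\,\Phi(x)/(k*\mu)(x)$ is bounded. Put

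$$A=\int c\,\Phi\,d\mu=\int c^2\,(k*\mu)\,d\mu .$$

Because $k$ is nonnegative and even,

$$\Big\|\int c(x)\psi_x\,\mu(dx)\Big\|_2^2\le\iint\frac{c(x)^2+c(x')^2}2\,k(x-x')\,\mu(dx)\mu(dx')=A .$$

Cauchy–Schwarz gives $A=\langle\phi,\int c(x)\psi_x\,\mu(dx)\rangle\le\|\phi\|_2\sqrt A$. Letting $r\to\infty$, we obtain $\int\Phi^2/(k*\mu)\,d\mu\le\|\phi\|_2^2$. The hypothesis implies $k\le\Phi^2/a^2$ almost everywhere, which finishes the proof. $\square$

**Lemma 4.** *If $\gamma_x(G)\ge1-\delta$ and $|v|^2\le d/25$, then $N(x+v,\frac12I)(G)\ge1-\eta$.*

*Proof.* Translate so that $x=0$. Let $p$ and $q$ be the densities of $N(0,I)$ and $N(v,\frac12I)$. Completing the square gives

$$\int q^{6/5}p^{-1/5}=2^{d/10}\,(10/11)^{d/2}\,e^{6|v|^2/55}.$$

The fifth power of this integral is at most $e^{0.131d}$, since

$$\tfrac12\log2-\tfrac52\log\tfrac{11}{10}+\tfrac6{275}=0.1301\ldots$$

By Hölder's inequality with exponents $6$ and $6/5$,

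$$\Big(\int_{G^c}q\Big)^6\le\Big(\int_{G^c}p\Big)\Big(\int q^{6/5}p^{-1/5}\Big)^5\le\delta e^{0.131d}=\eta^6.\qquad\square$$

### B.2 Proof of Lemma 1

Translate so that $z=0$. We apply Lemma 3 with two test functions, one for points near the origin and one for distant points.

**The first test function.** Let $\phi(u)=e^{-|u|^2/3}\,\mathbf 1_G(2u/\sqrt3)$. With $w=2u/\sqrt3$,

$$|u-x|^2+\tfrac13|u|^2=\big|w-\tfrac{\sqrt3}2x\big|^2+\tfrac14|x|^2 .$$

Changing variables to $w$ therefore gives

$$\|\phi\|_2^2=\Big(\frac{3\pi}2\Big)^{d/2}\gamma_0(G),\qquad e^{|x|^2/4}\Phi(x)=\Big(\frac2\pi\Big)^{d/4}\Big(\frac{3\pi}4\Big)^{d/2}N\big(\tfrac{\sqrt3}2x,\tfrac12I\big)(G).$$

If the last probability is at least $b>0$ for $\mu$-almost every $x$, Lemma 3 yields

$$m_0(\mu)\le b^{-2}\,\Gamma_d\,\gamma_0(G). \tag{8}$$

Taking $G=\mathbb R^d$ and $b=1$ proves (a).

For (b), write $\mu=\mu_1+\mu_2$, where $\mu_1$ is the restriction of $\mu$ to $\{|x|\le\sqrt{2d}\}$. Since $k*\mu\ge k*\mu_i$, we have $m_0(\mu)\le m_0(\mu_1)+m_0(\mu_2)$.

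For $|x|\le\sqrt{2d}$, the vector $v=-(1-\frac{\sqrt3}2)x$ satisfies $|v|^2\le0.036\,d<d/25$. Lemma 4 and (8), applied to $\mu_1$, give

$$m_0(\mu_1)\le(1-\eta)^{-2}\,\Gamma_d\,\gamma_0(G). \tag{9}$$

**The second test function.** Let $\phi(u)=e^{-|u|^2/4}\,\mathbf 1_G(u)$, so that $\|\phi\|_2^2=(2\pi)^{d/2}\gamma_0(G)$. Fix $x$ with $|x|>\sqrt{2d}$ and $\gamma_x(G)\ge1-\delta$. Put $\theta=x/|x|$ and $v=-\frac{\sqrt d}5\theta$, and let $\xi\sim N(0,\frac12I)$. Substituting $u=x+v+\xi$ gives

$$e^{|x|^2/4}\Phi(x)=(2\pi)^{d/4}\,\mathbf E\big[\mathbf 1_G(x+v+\xi)\,e^{-V}\big],$$

where

$$\begin{aligned}V&=\tfrac54|v+\xi|^2+\tfrac12\langle x,v+\xi\rangle-|\xi|^2\\&=\tfrac14|\xi|^2+\frac d{20}-\frac{|x|\sqrt d}{10}+\tfrac12\big(|x|-\sqrt d\big)\langle\theta,\xi\rangle .\end{aligned}$$

Let $F$ be the event that $x+v+\xi\in G$ and $\langle\theta,\xi\rangle\le0$. By Lemma 4, $\Pr(F)\ge\frac12-\eta\ge\frac14$. On $F$ we have $V\le\frac14|\xi|^2-0.09d$, because $\frac{\sqrt2}{10}-\frac1{20}>0.09$. Also $\mathbf E\,e^{|\xi|^2/4}=\Gamma_d$. By Cauchy–Schwarz,

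$$\tfrac1{16}\le\Pr(F)^2\le\mathbf E[\mathbf 1_Fe^{-V}]\ \mathbf E[\mathbf 1_Fe^{V}]\le\mathbf E[\mathbf 1_Fe^{-V}]\ \Gamma_d\,e^{-0.09d}.$$

So Lemma 3 applies to $\mu_2$ with $a=(2\pi)^{d/4}e^{0.09d}/(16\Gamma_d)$. Using $\Gamma_d\le e^{0.15d}$, we obtain

$$m_0(\mu_2)\le256\,\Gamma_d^2\,e^{-0.18d}\,\gamma_0(G)\le256\,e^{-0.03d}\,\Gamma_d\,\gamma_0(G). \tag{10}$$

Adding (9) and (10) proves (b). $\square$

### B.3 Proof of Theorem 3

**Upper bound.** Let $G_y=\{h=y\}$ and $\pi_y=\rho_yT$. The clean error is $\sum_y\rho_y(G_y^c)$. The augmented error can be counted by true label or by predicted label:

$$R_\pi(h)=\sum_y\pi_y(G_y^c)=\sum_y\sum_{y'\ne y}\pi_{y'}(G_y). \tag{11}$$

Fix $y$, and let $S=\{x\in G_y^c:\gamma_x(G_y)\ge1-\delta\}$. These are the misclassified inputs that jitter almost always corrects. For the other misclassified inputs, Markov's inequality gives

$$\rho_y(G_y^c\setminus S)\le\delta^{-1}\int\gamma_x(G_y^c)\,\rho_y(dx)=\delta^{-1}\pi_y(G_y^c).$$

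Let $\mu$ be the restriction of $\rho_y$ to $S$, and let $\nu=\sum_{y'\ne y}\rho_{y'}$. On $S$, some other label wins the vote (3), so $k*\mu\le k*\rho_y\le k*\nu$ there. If $\mu\neq0$, Tonelli's theorem and Lemma 1(b) with $G=G_y$ give

$$\rho_y(S)\le\int\frac{k*\nu}{k*\mu}\,d\mu=\int m_z(\mu)\,\nu(dz)\le D_d\int\gamma_z(G_y)\,\nu(dz)=D_d\sum_{y'\ne y}\pi_{y'}(G_y).$$

The resulting bound is trivial if $\mu=0$. Summing the two estimates over $y$ and using (11), we find

$$C_d\le\delta^{-1}+D_d=(1+o(1))\Gamma_d .$$

**Lower bound.** Let $d>3$, and let $\mu$ be the uniform probability measure on the sphere of radius $r=\sqrt{2d/3}$. Let $U$ be one coordinate of a uniform unit vector. Its density is $c_d(1-u^2)^{(d-3)/2}$, where $c_d\sim\sqrt{d/(2\pi)}$. For every $x$ on the sphere,

$$\frac{(k*\mu)(x)}{k(x)}=\mathbf E\,e^{r^2(U-1/2)}=c_d\int_{-1}^1e^{2u-1}e^{(d-3)\varphi(u)}\,du=:\varepsilon_d,$$

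where $\varphi(u)=\frac23u-\frac13+\frac12\log(1-u^2)$. The function $\varphi$ is strictly concave, with

$$\varphi'(\tfrac12)=0,\qquad\varphi(\tfrac12)=\tfrac12\log\tfrac34,\qquad\varphi''(\tfrac12)=-\tfrac{20}9 .$$

Laplace's method gives

$$\varepsilon_d\sim\Big(\frac34\Big)^{(d-3)/2}\sqrt{\frac9{20}}=\frac4{\sqrt{15}}\,\Gamma_d^{-1}.$$

In particular, $m_0(\mu)=1/\varepsilon_d$, which proves the sharpness claim in Section 4.3.

Put $\varepsilon=(1+1/d)\varepsilon_d$, so that $k*\mu<\varepsilon k$ on the sphere. Let $\rho_{+1}$ have mass $1/(1+\varepsilon)$ and be uniform on the shell $\{\,||x|-r|\le\tau\}$. Let $\rho_{-1}$ have mass $\varepsilon/(1+\varepsilon)$ and be uniform on the ball $\{|x|\le\tau\}$.

Since $k$ is Lipschitz, the functions $(1+\varepsilon)\,k*\rho_{+1}$ and $(1+\varepsilon)\,k*\rho_{-1}$ converge uniformly to $k*\mu$ and $\varepsilon k$ as $\tau\downarrow0$. For small $\tau$, the supports are therefore disjoint and $k*\rho_{+1}<k*\rho_{-1}$ on the whole shell.

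Every Bayes classifier for $\pi$ then predicts $-1$ almost everywhere on the shell, so its clean error is at least $1/(1+\varepsilon)$. Its augmented error is at most that of the constant classifier $+1$, which is $\varepsilon/(1+\varepsilon)$. Hence

$$C_d\ge\frac1\varepsilon=\Big(\frac{\sqrt{15}}4-o(1)\Big)\Gamma_d.\qquad\square$$

## Appendix C: Proof for Section 5

**Proof of Proposition 3.** The noise $\sigma\sqrt E\,Z$ has characteristic function $1/(1+q)$, where $q(\omega)=\sigma^2|\omega|^2/2$. Fix $s\in(0,1]$. Let $\beta=(1-s)/s$, and let $P$ add the noise $\sigma\sqrt{sE}\,Z$. Both $T_{\beta,P}$ and $sI+(1-s)T$ add independent noise, and the characteristic functions agree:

$$\Big(\beta+1-\frac\beta{1+sq}\Big)^{-1}=\frac{1+sq}{1+q}=s+\frac{1-s}{1+q}.$$

The two augmentations are thus equal, and $T$ is safe by Theorem 2.

For (5), let $F(v)=R_\rho(h(\cdot+v))$. This function is $C^2$ with bounded first and second derivatives, and $g(v)=\mathbf E\,F(v+\sigma\sqrt E\,Z)$. Put $H(t)=\mathbf E\,F(\sigma\sqrt t\,Z)$. Gaussian integration by parts gives $H'(t)=\frac{\sigma^2}2\,\mathbf E\operatorname{tr}\nabla^2F(\sigma\sqrt t\,Z)$ for $t>0$. Integrating by parts in $t$,

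$$g(0)=\int_0^\infty e^{-t}H(t)\,dt=H(0)+\int_0^\infty e^{-t}H'(t)\,dt=F(0)+\frac{\sigma^2}2\operatorname{tr}\nabla^2g(0).$$

Since $g(0)=R_{\rho T}(h)$ and $F(0)=R_\rho(h)$, this is (5). $\square$
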